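# Limits of Submodular Information Measures for Representation Learning: A Mode Counting Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

One attraction of submodular information measures (SIMs) as training objectives is that they can register overlap between multimodal classes. Iyer, Pham and Majee showed that Facility Location mutual information follows nearest-mode overlap when the modes shrink to points. In their experiments it scores four shared modes 3.4 times higher than one.

We determine how far this behavior extends. Consider modes of radius $\rho$ at mutual distance at least $D$ in $\mathbb R^d$. Let $\Gamma$ be the largest factor by which a SIM can be guaranteed to score $m$ shared modes above a single one. For $m\to\infty$ and $d\gg\log m$ we prove

$$
\log\Gamma=\Big(\sqrt{\log m}-\frac{\rho\sqrt d}{D}\Big)_+^2+o(\log m).
$$

The impossibility half holds for every submodular function, including non-monotone functions fitted to the dataset. Facility Location attains the bound with an RBF similarity, a uniform background and an explicit bandwidth. When $D/\rho\le(1-\varepsilon)\sqrt{d/\log m}$, the best factor tends to 1. The main tool is a Gaussian-type concentration inequality for arbitrary translation-invariant monotone submodular functions.

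## 1 Introduction

Submodular information measures [1] compare sets of samples through a submodular function. They are used for guided data selection [2] and, in the SCORE framework [3], as losses for representation learning. The choice of function determines which geometric features of the classes the loss responds to.

Iyer, Pham and Majee [4] identified these features for three standard choices. They relate Graph Cut to variances and centroids, LogDet to covariances, and Facility Location to modes. Their Theorem 6 expresses Facility Location mutual information through nearest pairs of modes, in the limit where the mode radius $\rho$ is negligible compared with the RBF bandwidth $\tau$. Their Experiment 6 illustrates the consequence. Overlap distributed over four modes scores 3.4 times higher than overlap concentrated on one, while Graph Cut gives both the same score.

This leaves a natural question: *how well can any SIM distinguish many shared modes from one, when the modes have positive radius?* One might hope that modes much smaller than their separation are enough, or that a better submodular function would make them enough. We show that neither holds, and we find the optimal exponent.

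The closest analyses of SIMs, [4] and the relevance and coverage bounds of [5], treat particular functions. The closest impossibility results concern locality-sensitive hashing and filters [6, 7] and sparse partitions [8]. They apply hypercontractivity or the Brunn–Minkowski inequality to the cells of a partition or set system. Facility Location has such cells, but a general submodular function does not. It can even be polynomially far from every coverage function [9, 10]. Our argument therefore uses only diminishing returns and translations. It is related in spirit to submodular proofs of sumset inequalities [11, 12], although we use none of their results. We know of no earlier bound for this problem that covers all submodular functions.

**Contributions.**

1. **A concentration inequality for submodular functions.** We bound the value of any translation-invariant monotone submodular function on $m$ random points by its value on a ball, with the optimal exponent.
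2. **A limit for every SIM.** We deduce a bound on the contrast between distributed and concentrated overlap. It requires no assumption on the kernel or the form of the function.
3. **A matching construction.** An RBF Facility Location function attains the bound up to a factor $m^{o(1)}$.

## 2 Background and Preliminaries

### 2.1 Datasets and Submodular Functions

A *dataset* is a finite set $V$ with embeddings $z_i\in\mathbb R^d$, not necessarily distinct. A *class* is a subset of $V$. A set of points is *$\rho$-compact* if it lies in a closed ball of radius $\rho$. It is *$D$-separated* if all its pairwise distances are at least $D$. Logarithms are natural, and $x_+=\max(x,0)$.

All set functions vanish on the empty set. We write $f(S\mid T)=f(S\cup T)-f(T)$. The function $f$ is submodular if $f(x\mid S)\ge f(x\mid T)$ whenever $S\subseteq T$ and $x\notin T$.

### 2.2 Submodular Information Measures

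A score $J(A;B)$, defined on disjoint classes of a dataset, is a *submodular score* if it has one of the following forms.

- **Type I.** $J(A;B)=I_f(A;B)=f(A)+f(B)-f(A\cup B)$ for some submodular $f:2^V\to\mathbb R$.
- **Type II.** For each $A$, the map $B\mapsto J(A;B)$ is monotone and submodular on $V\setminus A$.

Type I contains every submodular mutual information, including those of Graph Cut, LogDet and Facility Location. Type II contains the FLQMI formula [2] used in the proof of [4, Theorem 6],

$$
\sum_{i\in A}\max_{j\in B}s_{ij}+\sum_{j\in B}\max_{i\in A}s_{ij},
$$

for any nonnegative similarities. A score may depend arbitrarily on the embeddings of the whole dataset.

## 3 A Mode Counting View of Submodular Information Measures

### 3.1 Concentrated and Distributed Overlap

Fix an integer $m\ge3$ and numbers $\rho>0$ and $D>4\rho$. A pair $(A,B)$ of disjoint classes is:

- *concentrated* if $B$ is $\rho$-compact;
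- *distributed* if there is a $D$-separated set of $m$ centers such that both classes have a sample within distance $\rho$ of every center.

A score has *contrast* $\gamma$ on a dataset if it is at most 1 on every concentrated pair and at least $\gamma$ on every distributed pair. The value 1 only fixes the scale. Define

$$
\Gamma=\sup\{\gamma:\text{ every dataset in }\mathbb R^d\text{ admits a submodular score with contrast }\gamma\}.
$$

The function $f(S)=\mathbf 1\{S\neq\emptyset\}$ shows that $\Gamma\ge1$.

Without submodularity, contrast $m$ is always available. One takes the largest number of $D$-separated centers that lie within $\rho$ of both classes. This is at most 1 on concentrated pairs because $D>4\rho$. Thus $m/\Gamma$ measures the cost of submodularity.

Throughout, we put

$$
\ell=\sqrt{\log m},\qquad \omega=\frac{\rho\sqrt d}{D}.
$$

### 3.2 Summary of Main Results

Our main result, Theorem 4, states that for $d\ge24\log m$,

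$$
\log\Gamma=(\ell-\omega)_+^2+O\big(\ell^{3/2}+\ell^3/\sqrt d\big).
$$

Table 1 lists the regimes established there.

**Table 1.** Optimal contrast as $m\to\infty$ and $d/\log m\to\infty$, for fixed $\varepsilon>0$ and $t>1$.

| Separation-to-radius ratio $D/\rho$ | Optimal contrast $\Gamma$ |
|---|---|
| at most $(1-\varepsilon)\sqrt{d/\log m}$ | $1+o(1)$ |
| $t\sqrt{d/\log m}$ | $m^{(1-1/t)^2+o(1)}$ |
| at most $(1-\varepsilon)\sqrt{d\log m}/\log\log m$ | $o(m)$ |
| at least $\sqrt{d\log m}$ | $\Theta(m)$ |

All proofs are in Appendix A.

## 4 Limits for Arbitrary Submodular Objectives

### 4.1 Submodular Scores and Mode Counters

A *mode counter* is a monotone, submodular, translation-invariant function $F$ on the finite subsets of $\mathbb R^d$ such that $F(S)\le1$ for every $\rho$-compact $S$.

**Theorem 1 (Reduction to Mode Counters).** *For every $\gamma<\Gamma$ there is a mode counter $F$ with $F(S)\ge\gamma$ for every $D$-separated set $S$ of $m$ points. In particular, $\Gamma\le m$.*

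**Interpretation.** To bound all scores, including data-dependent ones, it suffices to study a single invariant set function. For Type II scores, the proof keeps $A$ fixed and varies $B$, as in Experiment 6 of [4]. For Type I scores, $A$ keeps the same locations, with one or two samples at each.

### 4.2 Mode Counters and Gaussian Concentration

Let $K_n$ be the set formed by $n$ independent uniform samples from $\{\pm2^{-1/2}\}^d$. Write $\sigma K_n$ for its dilate by $\sigma$.

**Theorem 2 (Concentration for Mode Counters).** *Let $F$ be a mode counter in any dimension. Let $\sigma>0$ and $u=\rho/\sigma$. Then:*

*(a)* $\ \mathbb E F(\sigma K_m)\le\exp\big((\ell-u)_+^2+6\ell^{3/2}\big)$.

*(b) If $u\ge\ell$, then* $\ \mathbb E F(\sigma K_m)\le1+3e^{\ell^2-u^2}$.

*(c) With $k=\lceil\ell/u\rceil$,* $\ \mathbb E F(\sigma K_m)\le6k\,m^{1-1/k}$.

**Interpretation.** In high dimension, the points of $\sigma K_m$ are about $\sigma\sqrt d$ apart. Part (b) shows that their expected value is nevertheless no greater, up to a constant, than the value of a ball of radius $\sigma\sqrt{\log m}$. Such a ball can be far too small to contain two of the points. Part (a) describes what happens for still smaller balls.

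The proof replaces each random displacement by a sum of many short independent displacements. Diminishing returns makes the costs of these replacements telescope, and the law of large numbers places the resulting sumset in a small ball. A recursion that absorbs part of the displacement at each step then yields the sharp exponent.

## 5 Facility Location and the Optimal Contrast

### 5.1 Facility Location with a Uniform Background

Let $\varphi_\tau$ be the density of $N(0,\tau^2I_d)$, and define

$$
f_\tau(A)=\int_{\mathbb R^d}\max_{j\in A}\varphi_\tau(x-z_j)\,dx .
$$

This is RBF Facility Location in which the points to be represented are spread uniformly over space. After rescaling it is the Wills functional of convex geometry [13, 14, 15], and we use two known inequalities for that functional.

**Theorem 3 (Contrast of Facility Location).** *Suppose $d\ge\log m$ and $\omega<\ell$. Set*

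$$
\tau=\frac{D}{2(\ell-\omega)}.
$$

*On every dataset, the mutual information of $e^{-\rho\sqrt d/\tau}f_\tau$ has contrast*

$$
\frac{1}{15(1+\omega)}\exp\Big((\ell-\omega)^2-\frac{5\omega\ell^2}{\sqrt d}\Big).
$$

**Interpretation.** A narrow kernel resolves distinct modes, but it can count one mode up to $e^{\rho\sqrt d/\tau}$ times. The stated bandwidth balances these effects.

### 5.2 The Optimal Contrast

**Theorem 4 (Optimal Contrast).** *For $d\ge24\log m$,*

$$
\log\Gamma=(\ell-\omega)_+^2+O\big(\ell^{3/2}+\ell^3/\sqrt d\big),
$$

*with an absolute implied constant. Moreover, all four statements in Table 1 hold.*

**Interpretation.** Theorem 4 supports the preference in [4] for Facility Location on multimodal data. When $d\gg\log m$, no submodular score improves on it by a fixed power of $m$.

It also limits what can be inferred from [4, Theorem 6], which treats a fixed configuration of shrinking modes. Take $d=\lceil\log^3m\rceil$ and $D/\rho=\frac12\log m$. The bandwidth $\tau=\sqrt{\rho D}$ satisfies both $\rho/\tau\to0$ and $\tau/D\to0$, yet $\Gamma\to1$. So the condition $\rho\ll\tau\ll D$ gives no dimension-free contrast guarantee for any submodular score.

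The definition of $\Gamma$ allows a concentrated class to have arbitrarily many samples. A polynomial loss remains when that class is small.

**Theorem 5 (Small Concentrated Classes).** *Let $d\ge24\log m$ and $k=\lceil D/\rho\rceil$. If $J(A;B)\le1$ is required only for concentrated pairs with $|B|\le m$, the optimal contrast is at most $3k\,m^{1-1/k}$.*

## 6 Conclusion

We determined the exponent of the best contrast that a submodular score can guarantee between distributed and concentrated overlap. It becomes positive at the threshold $D/\rho=\sqrt{d/\log m}$, and Facility Location attains it above that threshold.

These are worst-case results. The hard datasets come from a compactness argument, and we make no claim about how often trained encoders produce them. We have not determined the exact exponent for $d=O(\log m)$ or in the setting of Theorem 5. A factor $\log\log m$ also remains between the last two rows of Table 1.

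## A Proofs of Theoretical Results

### A.1 Proof of Theorem 1

Fix $\gamma<\Gamma$ and a finite set $X\subset\mathbb R^d$. Form the dataset $V=X\times\{1,2,3\}$, with $(x,t)$ embedded at $x$. For $S\subseteq X$ write $S_t=S\times\{t\}$. Let $J$ be a submodular score with contrast $\gamma$ on $V$.

We first construct a monotone submodular $F_X:2^X\to\mathbb R$ that is at most 1 on $\rho$-compact sets and at least $\gamma$ on $D$-separated $m$-sets. If $J$ has Type II, take $F_X(S)=J(X_1;S_2)$.

Suppose instead that $J=I_f$. Average $f$ over all permutations of the three samples at each location, chosen independently across locations. This preserves submodularity and contrast, so we may assume that $f$ is invariant under these permutations. Put

$$
c_x=f\big((x,3)\mid X_1\cup X_2\big),\qquad F_X(S)=f(S_1)-\sum_{x\in S}c_x .
$$

The function $F_X$ is submodular. Let $t\in\{1,2\}$ and $T\subseteq X_1\cup X_2$, with $(x,t)\notin T$. Exchanging $(x,t)$ and $(x,3)$ fixes $T$, so

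$$
f\big((x,t)\mid T\big)=f\big((x,3)\mid T\big)\ge c_x .
$$

Taking $t=1$ shows that $F_X$ is monotone. Taking $t=2$ and adding samples one at a time gives $f(S_2\mid X_1)\ge\sum_{x\in S}c_x$. Submodularity also gives $f(S_3\mid X_1\cup X_2)\le\sum_{x\in S}c_x$. Since $f(S_1)=f(S_2)=f(S_3)$, we obtain

$$
I_f(X_1;S_2)\le F_X(S)\le I_f(X_1\cup X_2;S_3).
$$

If $S$ is $\rho$-compact, the pair on the right is concentrated. If $S$ is a $D$-separated $m$-set, the pair on the left is distributed. Hence $F_X$ has the required properties. Subadditivity gives $0\le F_X(S)\le|S|$.

Now consider the compact product $\prod_S[0,|S|]$ over all finite $S\subset\mathbb R^d$. Monotonicity, submodularity and the two required bounds are closed linear constraints, each involving finitely many coordinates. Any finite collection of them is satisfied by $S\mapsto F_X(S\cap X)$ for a large enough $X$. The functions satisfying all of them therefore form a nonempty compact convex set.

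Translations act on this set as commuting continuous affine maps. The Markov–Kakutani theorem states that such a family, acting on a nonempty compact convex subset of a Hausdorff topological vector space, has a common fixed point. This fixed point is the required mode counter. Finally, $\gamma\le F(S)\le m$ for any $D$-separated $m$-set $S$. ∎

### A.2 Proof of Theorem 2

Sums of sets are Minkowski sums, while $rK=\{rx:x\in K\}$ is a dilate. The sets $K_j'$ are independent copies of $K_j$. Let $\mathbb B_w$ be the closed ball of radius $w$ about the origin. For $w,r\ge0$ and $n\ge1$, define

$$
H(w,n,r)=\sup\big\{\mathbb E F(P+rK_n):\ P\subset\mathbb B_w\text{ finite and nonempty}\big\}.
$$

The function $H$ is nondecreasing in $w$ and $n$. We must bound $H(0,m,\sigma)$. Subadditivity gives

$$
H(w,n,r)\le n\qquad\text{if }w\le\rho. \tag{1}
$$

**Step 1: Splitting a displacement.** Fix a finite nonempty $P$ and $s\ge0$. Let $\psi(j)=\mathbb E F(P+sK_j)$, so that $\psi(0)=0$ and $\psi(1)=F(P)$. For a fresh sample $x$, put

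$$
\Delta_j(P,s)=\mathbb E F(P+sx\mid P+sK_j)=\psi(j+1)-\psi(j).
$$

Since $F$ is monotone and submodular, $F(S\mid T)$ is nonincreasing in $T$. Thus $\psi$ is concave, and

$$
\Delta_j(P,s)\le\frac{\psi(j)}j\quad(j\ge1),\qquad
\Delta_j(P,s)\le\frac{\psi(j)-F(P)}{j-1}\quad(j\ge2). \tag{2}
$$

Concavity and monotonicity also give

$$
H(w,n,r)\le\max(1,n/j)\,H(w,j,r). \tag{3}
$$

For any finite sets $S_i$ and $T_i$, monotonicity and submodularity imply

$$
F\Big(\bigcup_iS_i\Big)\le F\Big(\bigcup_iT_i\Big)+\sum_iF(S_i\mid T_i).
$$

Write $K_n=\{x_1,\dots,x_n\}$, and take $S_i=P+rx_i+sx_i$ and $T_i=P+rx_i+sK_j'$. Translating by $-rx_i$ shows that $\mathbb E F(S_i\mid T_i)=\Delta_j(P,s)$. Therefore

$$
\mathbb E F\big(P+(r+s)K_n\big)\le\mathbb E F(P+rK_n+sK_j')+n\,\Delta_j(P,s). \tag{4}
$$

**Step 2: Absorbing a displacement into a ball.** We claim that for finite nonempty $P\subset\mathbb B_w$, integers $j\ge2$ and $n,p\ge1$, and $r,s\ge0$,

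$$
\mathbb E F(P+rK_p'+sK_n)\le\Big(1+\frac n{j-1}\Big)H\big(w+s\sqrt{\log j},\,p,\,r\big). \tag{5}
$$

Take further independent copies $K^{(1)},\dots,K^{(M)}$ of $K_j$. Put $Y_0=\{0\}$ and

$$
Y_t=\frac sM\big(K^{(1)}+\dots+K^{(t)}\big),\qquad Q_t=P+rK_p'+Y_t .
$$

Condition on $Q_{t-1}$, and apply (4) together with the second bound in (2). This gives

$$
\begin{aligned}
\mathbb E F\Big(Q_{t-1}+\tfrac{(M-t+1)s}{M}K_n\Big)
\le{}&\mathbb E F\Big(Q_t+\tfrac{(M-t)s}{M}K_n\Big)\\
&+\frac n{j-1}\big(\mathbb E F(Q_t)-\mathbb E F(Q_{t-1})\big).
\end{aligned}
$$

Summing over $t=1,\dots,M$ and using $F\ge0$ yields

$$
\mathbb E F(Q_0+sK_n)\le\Big(1+\frac n{j-1}\Big)\mathbb E F(Q_M). \tag{6}
$$

We locate $Y_M$ by the support-function argument behind the law of large numbers for random sets [16]. For a unit vector $\theta$, let $h_t(\theta)=\max_{x\in K^{(t)}}\langle\theta,x\rangle$. Then

$$
\max_{y\in Y_M}\|y\|=s\max_{\|\theta\|=1}\frac1M\sum_{t=1}^Mh_t(\theta).
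$$

For $\lambda>0$ and one sample $x$,

$$
\mathbb E e^{\lambda\langle\theta,x\rangle}=\prod_i\cosh(\lambda\theta_i/\sqrt2)<e^{\lambda^2/4}.
$$

Jensen's inequality gives $\mathbb E h_1(\theta)<(\log j)/\lambda+\lambda/4$. At $\lambda=2\sqrt{\log j}$ the right side is $\sqrt{\log j}$. By continuity, the maximum of $\mathbb E h_1$ on the unit sphere is also strictly below $\sqrt{\log j}$.

The sets $K^{(t)}$ take finitely many values, and their empirical frequencies converge almost surely. Hence $M^{-1}\sum_th_t\to\mathbb E h_1$ uniformly on the sphere. It follows that $Y_M\subset\mathbb B_{s\sqrt{\log j}}$ with probability tending to 1.

On this event, independence of $Y_M$ and $K_p'$ gives

$$
\mathbb E[F(Q_M)\mid Y_M]\le H\big(w+s\sqrt{\log j},p,r\big).
$$

In all cases $Q_M$ lies in a ball whose radius does not depend on $M$. Covering that ball by finitely many balls of radius $\rho$ bounds $F(Q_M)$ independently of $M$. Letting $M\to\infty$ in (6) proves (5).

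**Step 3: Proof of (b).** In (5) take $P=\{0\}$, $w=r=0$, $p=1$, $s=\sigma$, $n=m$ and $j=\lfloor e^{u^2}\rfloor$. Then $s\sqrt{\log j}\le\rho$, so the $H$ term is at most 1. Since $e^{u^2}\ge m\ge3$, we have $j-1\ge e^{u^2}-2\ge e^{u^2}/3$. This proves (b).

**Step 4: A recursion.** For $n\ge2$, taking $j=n$ in (5) gives

$$
\mathbb E F(P+rK_p'+sK_n)\le3H\big(w+s\sqrt{\log n},p,r\big).
$$

This also holds for $n=1$, by translation invariance. The case $r=0$, $p=1$ gives

$$
H(w,n,s)\le3\qquad\text{if }w+s\sqrt{\log n}\le\rho. \tag{7}
$$

For general $r$ and $p$, apply (4) with $r$ and $s$ exchanged and $j=p$, and use the first bound in (2). We obtain

$$
H(w,n,r+s)\le3H\big(w+s\sqrt{\log n},p,r\big)+\frac np\,H(w,p,r). \tag{8}
$$

**Step 5: Proof of (c).** Put $s=\sigma/k$, so that $s\ell\le\rho$. For $1\le t\le k$, let

$$
n_t=\lceil m^{t/k}\rceil\le m,\qquad y_t=H(0,n_t,ts)/n_t .
$$

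By (7), $y_1\le3m^{-1/k}$. For $t\ge2$, apply (8) with $p=n_{t-1}$ and then (1):

$$
y_t\le\frac{3n_{t-1}}{n_t}+y_{t-1}\le6m^{-1/k}+y_{t-1}.
$$

Thus $y_k\le6k\,m^{-1/k}$, which is (c).

**Step 6: Proof of (a).** For $a,v\ge0$, define

$$
G(a,v)=\sup\{H(w,n,r):\ n\le e^{a^2},\ w+vr\le\rho\}.
$$

Then $H(0,m,\sigma)\le G(\ell,u)$. From (1), and from (3) and (7) with $j=\lfloor e^{v^2}\rfloor\ge e^{v^2}/2$, we get

$$
G(a,v)\le e^{a^2},\qquad G(a,v)\le6e^{(a^2-v^2)_+}. \tag{9}
$$

Let $\delta>0$ and $b\ge0$. Put $v_1=v-\delta(a-v)$ and $v_2=(1+\delta)v$. We claim that if $v_1\ge0$, then

$$
G(a,v)\le3G(b,v_1)+2e^{a^2-b^2}G(b,v_2). \tag{10}
$$

Take $w,n,R$ with $n\le e^{a^2}$ and $w+vR\le\rho$. Apply (8) with $r=R/(1+\delta)$, $s=\delta r$ and $p=\lfloor e^{b^2}\rfloor$. Then $n/p\le2e^{a^2-b^2}$, and

$$
w+s\sqrt{\log n}+v_1r\le w+vR\le\rho,\qquad w+v_2r=w+vR\le\rho .
$$

The two $H$ terms in (8) are therefore at most $G(b,v_1)$ and $G(b,v_2)$. This proves (10).

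Now fix $\delta=1/\ell$, and recall that $\ell>1$. For $0\le a\le\ell$ and $v\ge0$, write

$$
g=a-v,\qquad q(a,v)=G(a,v)\,e^{-g_+^2}.
$$

Call $(a,v)$ *terminal* if $v\le1$ or $g\le\sqrt\ell$. In the first case $a^2-g_+^2\le2av\le2\ell$. In the second case $(a^2-v^2)_+\le2\ell^{3/2}$. By (9), every terminal pair satisfies

$$
q(a,v)\le6e^{2\ell^{3/2}}. \tag{11}
$$

If $(a,v)$ is not terminal, choose $b=a-\delta g$. Since $\delta g\le1<v<a$, we have $v_1>0$ and $0<b\le a-\ell^{-1/2}$. Moreover,

$$
b-v_1=g,\qquad b-v_2=g-\delta a>0,
$$

and the terms linear in $\delta$ cancel in

$$
a^2-b^2+(g-\delta a)^2=g^2+\delta^2(a^2-g^2)\le g^2+1 .
$$

Dividing (10) by $e^{g^2}$ gives

$$
q(a,v)\le3q(b,v_1)+2e\,q(b,v_2)\le9\max\{q(b,v_1),q(b,v_2)\}.
$$

Each application lowers the first coordinate by at least $\ell^{-1/2}$ and keeps it positive. Starting from $(\ell,u)$, every branch therefore reaches a terminal pair within $\ell^{3/2}$ steps. By (11),

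$$
q(\ell,u)\le9^{\ell^{3/2}}\cdot6e^{2\ell^{3/2}}\le e^{6\ell^{3/2}},
$$

because $2+\log54<6$. This proves (a). ∎

### A.3 Proof of Theorem 3

For a finite nonempty set $S$ of points, let $W(S)=\int\max_{y\in S}\varphi_\tau(x-y)\,dx$. This quantity is at least 1. It is unchanged by isometric embedding into a larger Euclidean space. Let $\xi$ denote a standard Gaussian vector. We use two known results.

- **McMullen's inequality** [13], in its Gaussian form [14]: $W(S)\le\exp\big(\tau^{-1}\,\mathbb E\max_{y\in S}\langle\xi,y\rangle\big)$.
- **Mourtada's comparison theorem** [15, Theorem 1.2]: if some map from $S$ to $S'$ decreases no distance, then $W(S)\le W(S')$.

We also use the standard bounds for the normal tail $\bar\Phi$,

$$
\frac{e^{-t^2/2}}{\sqrt{2\pi}\,(1+t)}\le\bar\Phi(t)\le\tfrac12e^{-t^2/2}\qquad(t\ge0).
$$

Put $g=\ell-\omega=D/(2\tau)$. From the definition of $f_\tau$,

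$$
I_{f_\tau}(A;B)=\int\min\Big\{\max_{j\in A}\varphi_\tau(x-z_j),\ \max_{j\in B}\varphi_\tau(x-z_j)\Big\}\,dx .
$$

**Concentrated pairs.** Translate $B$ into $\mathbb B_\rho$. McMullen's inequality and $\mathbb E\|\xi\|\le\sqrt d$ give

$$
I_{f_\tau}(A;B)\le f_\tau(B)\le e^{\rho\sqrt d/\tau}=e^{2g\omega}. \tag{12}
$$

**Distributed pairs.** Let $S=\{\nu_1,\dots,\nu_m\}$ be the centers. Compare $S$ with the regular simplex $\{(D/\sqrt2)e_i\}_{i\le m}$, and integrate over the Voronoi cells of that simplex:

$$
W(S)\ge m\,\mathbb P\Big(\xi_1+\sqrt2g\ge\max_{2\le i\le m}\xi_i\Big)\ge\frac m2\,\bar\Phi(\sqrt2\,\omega). \tag{13}
$$

For the last step, require $\xi_1\ge\sqrt2\omega$ and $\max_{i\ge2}\xi_i\le\sqrt2\ell$. These events are independent, and the second has probability at least $1/2$ by a union bound.

It remains to pass from the centers to the samples. Put $\beta=\rho/\tau=2g\omega/\sqrt d$. If $z=\nu_i+\tau\alpha$ with $\|\alpha\|\le\beta$, and $x=\nu_i+\tau\xi$, then

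$$
\frac{\varphi_\tau(x-z)}{\varphi_\tau(x-\nu_i)}=\exp\big(\langle\xi,\alpha\rangle-\|\alpha\|^2/2\big).
$$

This ratio is at least $\kappa=e^{-2\beta\ell-\beta^2/2}$, except with probability at most $\bar\Phi(2\ell)\le1/(2m^2)$.

Apply this to one sample of each class near $\nu_i$. Let $\pi_i$ be the probability that $\nu_i+\tau\xi$ lies in the Voronoi cell of $\nu_i$, so that $\sum_i\pi_i=W(S)$. Integrating cell by cell gives

$$
I_{f_\tau}(A;B)\ge\kappa\sum_i(\pi_i-m^{-2})\ge\frac\kappa2\,W(S). \tag{14}
$$

Since $g\omega\le\ell^2/4$ and $d\ge\ell^2$, we have $\beta\le\ell/2$. Therefore

$$
2\beta\ell+\beta^2/2\le\tfrac94\beta\ell\le5\omega\ell^2/\sqrt d .
$$

Combine (12), (13) and (14) with the lower tail bound. The result follows from

$$
\ell^2-\omega^2-2g\omega=g^2,\qquad 4\sqrt{2\pi}\,(1+\sqrt2\omega)\le15(1+\omega).\qquad∎
$$

### A.4 Proof of Theorem 4

Put

$$
\eta=\sqrt{\frac{6\log m}{d}}\le\frac12,\qquad
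\sigma=\frac{D}{\sqrt{(1-\eta)d}},\qquad
u=\frac\rho\sigma=\omega\sqrt{1-\eta}.
$$

The squared distance between two samples of $K_m$ is twice a $\mathrm{Bin}(d,1/2)$ variable. By Hoeffding's inequality, it is below $(1-\eta)d$ with probability at most $e^{-\eta^2d/2}=m^{-3}$. Thus $\sigma K_m$ is a $D$-separated set of $m$ points with probability at least $1-1/(2m)$.

For $0<\gamma<\Gamma$, the mode counter from Theorem 1 consequently satisfies

$$
\Big(1-\frac1{2m}\Big)\gamma\le\mathbb E F(\sigma K_m). \tag{15}
$$

Theorem 2(a) gives $\log\Gamma\le(\ell-u)_+^2+O(\ell^{3/2})$. If $u\ge\ell$, the square vanishes. Otherwise $\omega\le2\ell$ and $\omega-u\le\eta\omega$, so

$$
(\ell-u)_+^2-(\ell-\omega)_+^2\le4\eta\ell^2=O(\ell^3/\sqrt d).
$$

This proves the upper estimate for $\log\Gamma$. The lower estimate follows from Theorem 3 when $\omega<\ell$, and from $\Gamma\ge1$ otherwise.

In Table 1 we have $\eta\to0$, so $u=(1-o(1))\omega$.

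1. In the first row, $\omega\ge\ell/(1-\varepsilon)$. Hence $e^{\ell^2-u^2}\to0$, and Theorem 2(b) with (15) gives $\Gamma\to1$.
2. The second row is the estimate just proved, with $\omega=\ell/t$.
3. In the third row, $k=\lceil\ell/u\rceil\le(1-\varepsilon/2)\log m/\log\log m$ for large $m$. Hence $k\,m^{-1/k}\to0$, and Theorem 2(c) with (15) gives $\Gamma=o(m)$.
4. In the fourth row, $\omega\le1/\ell$. Theorem 3 gives $\Gamma\ge e^{-7}m/30$, and Theorem 1 gives $\Gamma\le m$. ∎

### A.5 Proof of Theorem 5

Suppose contrast $\gamma>0$ is achievable on every dataset under the weaker requirement. The proof of Theorem 1 still gives a monotone, submodular, translation-invariant $F$ satisfying (15). The bound $F\le1$ now holds on $\rho$-compact sets of at most $m$ points.

Take $\sigma$ as in Section A.4, and put $s=\sigma/k$ and $n_t=\lceil m^{t/k}\rceil$. Every point of $sK_{n_t}$ has norm $s\sqrt{d/2}\le D/k\le\rho$. Hence $F(sK_{n_t})\le1$, and $F(sK_{n_t}+T)\le|T|$ for every finite $T$.

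Inequalities (2) and (4) used no bound on compact sets, so they still apply. With $y_t=\mathbb E F(tsK_{n_t})/n_t$, we get $y_1\le m^{-1/k}$ and

$$
y_t\le\frac{n_{t-1}}{n_t}+y_{t-1}\le2m^{-1/k}+y_{t-1}\qquad(2\le t\le k).
$$

Thus $\mathbb E F(\sigma K_m)\le2k\,m^{1-1/k}$, and (15) gives $\gamma\le3k\,m^{1-1/k}$. ∎
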